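# A Uniqueness Theorem for Dual Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

We study rules that turn equilibrium problems on a Banach space $X$ into equilibrium problems on a Banach space $Y$, where $X$ has dimension at least two and a smooth, strictly convex norm. The two data of a problem are transformed separately. Each regular datum must remain differentiable and strictly monotone, and must determine a map carrying the old solutions onto the new ones. If these maps are surjective, or if $\dim Y\le\dim X<\infty$, then every nontrivial rule is either the identity or Fenchel duality, up to affine changes and to the choice of a bifunction with given diagonal subdifferential. The rule is not assumed continuous, invertible or order reversing. We also characterize the classes of problems that have a dual in this sense. Reflexivity is always necessary. Monotonicity of the diagonal subdifferentials is necessary for classes of continuous real-valued bifunctions that are stable under regularization.

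Keywords: Equilibrium problems, uniqueness of duality, Fenchel conjugate, monotone operators.

2020 Mathematics Subject Classification: 49N15, 49J40, 47H05, 46B10.

## 1. Introduction

Given a closed convex subset $C$ of a Banach space $X$, a bifunction $f$ and a convex function $h$, the generalized equilibrium problem asks for a point $\bar x\in C$ with

$$f(\bar x,u)+h(u)\ge h(\bar x),\quad\forall u\in C.\qquad(\mathrm{EP}_f)$$

Several problems have been proposed as its dual. Konnov and Schaible [13] use the Minty problem. Martínez-Legaz and Sosa [15], and Bigi, Castellani and Kassay [7], use convex duality and arrive at problems of another type. Bianchi and Pini [6] in finite dimension, and Bianchi, Hadjisavvas and Pini [5] for saddle bifunctions on reflexive spaces, found a dual that is again an equilibrium problem:

$$\Phi_f(\bar x^*,u^*)+h^*(-u^*)\ge h^*(-\bar x^*),\quad\forall u^*\in X^*.\qquad(\mathrm{DEP}_f)$$

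Here $\Phi_f$ is a partial conjugate of the Fitzpatrick transform of $f$. This problem extends the Fenchel dual of a convex program, and it is the counterpart for bifunctions of the dualities of Mosco [16] and of Attouch and Théra [3].

Three questions arise from this construction. Is $(\mathrm{DEP}_f)$ one dual among many? Is reflexivity needed? And, since [5] makes no explicit monotonicity assumption, can a duality of this kind cover general nonmonotone problems?

To answer them we discard the formula for $\Phi_f$ and retain only its effect on solutions. If one of the data $f,h$ is regular (roughly, differentiable, strictly monotone and supercoercive), its transform is differentiable and strictly monotone. Moreover, the dual solutions are the images of the primal ones under a map that depends on that datum alone. We call *reformulation* any rule $(f,h)\mapsto(f^\circ,h^\circ)$ with these properties, whatever the space $Y$ of the new variable.

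Our main result is Theorem 3.3. Let $X$ have dimension at least two and a smooth, strictly convex norm. Suppose that the maps between solutions are onto $Y$, or that $\dim Y\le\dim X<\infty$. Then a nontrivial reformulation is either a change of variables or, at the level of subdifferentials, an affine copy of $(\mathrm{DEP}_f)$. The second case occurs only when $X$ is reflexive.

The closest earlier results characterize the Fenchel conjugate as an order reversing bijection. They are due to Artstein-Avidan and Milman [2] in finite dimension, and to Iusem, Reem and Svaiter [10] and Cheng and Luo [8] in Banach spaces. Those theorems compare values of functions and assume that the transform is invertible. Our hypotheses involve neither order nor invertibility, so the result is of a different kind even for convex minimization.

The proof reduces to a rigidity statement in the spirit of the light cone theorems of Alexandrov [1], Zeeman [19] and Lester [14]. The map that we meet is not known beforehand to be bijective, so we argue directly. There is also an analogy with Jordan's theorem [12] on the uniqueness of the price mechanism.

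Section 2 collects the tools. Section 3 defines reformulations, states the main theorem and attaches a point map to each reformulation. Sections 4 and 5 prove the theorem under its two alternative hypotheses. Section 6 determines which classes have a dual and gives examples on the role of the assumptions.

## 2. Preliminaries

Throughout, $X$ and $Y$ are real Banach spaces, $\dim X\ge2$, and $j=\frac12\|\cdot\|^2$ is strictly convex and Gâteaux differentiable on $X$. Every reflexive space and every separable space has such an equivalent norm (see [9]). We denote by $\Gamma(X)$ the set of proper, convex and lower semicontinuous functions on $X$.

An *equilibrium bifunction* on $X$ is a function $f:C_f\times X\to\,]-\infty,+\infty]$, with $C_f\subseteq X$, such that $f(x,x)=0$ and $f(x,\cdot)$ is convex for every $x\in C_f$. A bifunction given on $C\times C$ is extended by $f(x,u)=+\infty$ for $u\notin C$. For $h\in\Gamma(X)$ we put

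$$S(f,h)=\{x\in C_f\cap\operatorname{dom}(h):\ f(x,u)+h(u)\ge h(x)\ \ \forall u\in X\}.$$

The *diagonal subdifferential* of $f$ is $A_f(x)=\partial f(x,\cdot)(x)$ for $x\in C_f$, and is empty elsewhere. We write

$$G_f=\operatorname{gph}A_f,\qquad H_h=\operatorname{gph}(-\partial h).$$

The duality of [5] concerns the bifunctions satisfying the following condition:

**(A)** $C_f$ is nonempty, closed and convex; for each $x\in C_f$, the function $f(x,\cdot)$ is lower semicontinuous with domain $C_f$, and $f(\cdot,x)$ is concave and upper semicontinuous.

We call $f$ *strict* if $C_f=X$, each $f(x,\cdot)$ is real-valued and continuous, and $A_f$ is single-valued and strictly monotone. We call $f$ *regular* if it is strict, satisfies **(A)**, and each $f(x,\cdot)$ is supercoercive, that is, $f(x,u)/\|u\|\to+\infty$ as $\|u\|\to+\infty$.

A convex function $k:X\to\mathbb R$ is strict, or regular, if the bifunction $f_k(x,u)=k(u)-k(x)$ is. Thus strict functions are the continuous, Gâteaux differentiable, strictly convex ones, and regular functions are in addition supercoercive.

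If $f$ or $h$ is strict, then one of the convex functions $f(x,\cdot)$ and $h$ is Gâteaux differentiable at $x$. The optimality condition for their sum gives

$$x\in S(f,h)\iff (x,x^*)\in G_f\cap H_h\ \text{ for some }x^*\in X^*.\tag{1}$$

If both are strict, $S(f,h)$ has at most one point.

**Lemma 2.1.** *Let $x_0,\dots,x_r$, with $r\ge0$, lie in this order on a line, and let $x_0^*,\dots,x_r^*\in X^*$ satisfy $\langle x_i^*-x_{i-1}^*,x_i-x_{i-1}\rangle>0$ for $1\le i\le r$. Then there is a regular function $k$ with $\nabla k(x_i)=x_i^*$ for all $i$.*

**Proof.** Put $p_i=x_i^*-\varepsilon\nabla j(x_i)$ and $d_i=p_i-p_{i-1}$. For small $\varepsilon>0$ we have $\langle d_i,x_i-x_{i-1}\rangle>0$. Let $\gamma_i$ be a convex $C^1$ function on $\mathbb R$ whose derivative is $0$ up to $\langle d_i,x_{i-1}\rangle$ and $1$ from $\langle d_i,x_i\rangle$ on. Take $k=\varepsilon j+p_0+\sum_i\gamma_i\circ d_i$. □

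**Lemma 2.2.** *Let $f$ be an equilibrium bifunction that is real-valued on $X\times X$, continuous in the second variable and upper semicontinuous in the first. If $A_f$ is monotone, it is maximal monotone.*

**Proof.** Let $(x,x^*)$ be monotonically related to $G_f$ and let $u\in X$. For $0<t<1$ put $u_t=x+t(u-x)$ and pick $u_t^*\in A_f(u_t)$. Then

$$f(u_t,u)\ge(1-t)\langle u_t^*,u-x\rangle\ge(1-t)\langle x^*,u-x\rangle.$$

Letting $t\to0$ gives $x^*\in A_f(x)$. □

For $f$ satisfying **(A)**, the transforms used in [5] are

$$\varphi_f(x,x^*)=\sup_{u\in C_f}\big(\langle x^*,u\rangle+f(u,x)\big),\qquad \Phi_f(x^*,\cdot)=\big(\varphi_f(\cdot,x^*)\big)^*.$$

Since $\varphi_f(x,x^*)\ge\langle x^*,x\rangle$, we have $\Phi_f(x^*,x^*)\le0$. We regard $\Phi_f$ as an equilibrium bifunction by restricting its first variable to the set where $\Phi_f(x^*,x^*)=0$. The next facts are essentially contained in [4] and [5].

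**Proposition 2.3.** *Let $X$ be reflexive and let $f$ satisfy* **(A)**. *Then $A_f$ is monotone and $A_{\Phi_f}=A_f^{-1}$. If $f$ is regular, then $A_f:X\to X^*$ is bijective and $\Phi_f$ is strict.*

**Proof.** For $x\in C_f$ we claim that

$$x^*\in A_f(x)\iff f(u,x)\le\langle x^*,x-u\rangle\quad\forall u\in C_f.\tag{2}$$

Subtracting a linear term, we may take $x^*=0$. Put $u_t=x+t(u-x)$. If $f(x,\cdot)\ge0$, then

$$0=f(u_t,u_t)\ge(1-t)f(x,u_t)+tf(u,u_t).$$

Hence $f(u,u_t)\le0$, and $f(u,x)\le0$ by lower semicontinuity. The converse follows in the same way from convexity in the second variable and upper semicontinuity in the first.

If $x^*\in A_f(x)$ and $u^*\in A_f(u)$, then (2) gives $\langle u^*,x-u\rangle\le f(u,x)\le\langle x^*,x-u\rangle$. So $A_f$ is monotone. Also by (2), $x^*\in A_f(x)$ means $\varphi_f(x,x^*)\le\langle x^*,x\rangle$. The function $\varphi_f(\cdot,x^*)$ equals its biconjugate, so this is equivalent to $\Phi_f(x^*,u^*)\ge\langle u^*-x^*,x\rangle$ for all $u^*$, that is, to $x\in A_{\Phi_f}(x^*)$.

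By [5, Proposition 3.3(a)], if $g$ satisfies **(A)** and some $g(x,\cdot)$ is coercive, then $S(g,0)\neq\emptyset$. For regular $f$, apply this to $g(x,u)=f(x,u)-\langle x^*,u-x\rangle$. It follows that $A_f$ is onto, hence bijective. Finally, $\varphi_f(\cdot,x^*)$ is then proper, convex, lower semicontinuous and supercoercive, so its conjugate is real-valued and continuous. □

Put $Z=X\times X^*$ and $W=Y\times Y^*$. For $z=(x,x^*)$ and $z'=(u,u^*)$ set

$$q(z)=\langle x^*,x\rangle,\qquad [z,z']=\langle x^*,u\rangle+\langle u^*,x\rangle,$$

so that $q(z+z')=q(z)+[z,z']+q(z')$. The same symbols are used on $W$, and $\perp$ refers to $[\cdot,\cdot]$. A vector $e$ is *null* if $q(e)=0$. A set is null if all differences of its points are null. We shall use three elementary properties.

**P1** The form $[\cdot,\cdot]$ is nondegenerate. Hence $q$ takes both signs in every neighborhood of a nonzero null vector.

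**P2** Every vector is the sum of two null vectors, since $(x,x^*)=(x,0)+(0,x^*)$.

**P3** If $N$ is a null set and $z\in N$, then $[\cdot,\cdot]$ vanishes on the linear span of $N-z$.

## 3. Reformulations of equilibrium problems

A class $\mathcal F$ of equilibrium bifunctions on $X$ is *admissible* if it contains $f_k$ for every regular function $k$. The class defined by **(A)** is an example. In general, the members of $\mathcal F$ need not be saddle, monotone or continuous.

**Definition 3.1.** A *reformulation* of an admissible class $\mathcal F$ in $Y$ assigns to each $f\in\mathcal F$ an equilibrium bifunction $f^\circ$ on $Y$, and to each $h\in\Gamma(X)$ a function $h^\circ\in\Gamma(Y)$, in such a way that:

**(R1)** if $f\in\mathcal F$ is regular, then $f^\circ$ is strict, and there is a map $T_f:X\to Y$ with $S(f^\circ,h^\circ)=T_f(S(f,h))$ for all $h\in\Gamma(X)$;

**(R2)** if $h$ is regular, then $h^\circ$ is strict, and there is a map $T_h:X\to Y$ with $S(f^\circ,h^\circ)=T_h(S(f,h))$ for all $f\in\mathcal F$.

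The reformulation is *trivial* if all the maps $T_f,T_h$ are one and the same constant. It is *full* if all of them are onto $Y$.

Fullness says that the new problem has no idle variables. The next result shows that the duality of [5] fits the definition.

**Proposition 3.2.** *Let $X$ be reflexive, $Y=X^*$ and $h^\circ=h^*(-\,\cdot)$. Suppose that $A_{f^\circ}=A_f^{-1}$ for all $f\in\mathcal F$, and that $f^\circ$ is strict when $f$ is regular. Then this rule is a full reformulation. In particular, so is the passage from $(\mathrm{EP}_f)$ to $(\mathrm{DEP}_f)$ on the class defined by* **(A)**.

**Proof.** The exchange $(x,x^*)\mapsto(x^*,x)$ maps $G_f$ onto $G_{f^\circ}$ and $H_h$ onto $H_{h^\circ}$. By (1), conditions **(R1)** and **(R2)** hold with $T_f=A_f$ and $T_h=-\nabla h$. Proposition 2.3, applied to $f$ and to $f_h$, shows that these maps are bijective and that $h^\circ$ is strict for regular $h$. It also gives the last assertion. □

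We can now state the main result.

**Theorem 3.3.** *Let $\dim X\ge2$ and let the norm of $X$ be smooth and strictly convex. Consider a nontrivial reformulation of an admissible class $\mathcal F$ in $Y$, and assume one of the following:*

(a) *the reformulation is full;*

(b) $\dim Y\le\dim X<\infty$.

*Then there is a bijection $\Theta:Z\to W$ such that*

$$G_{f^\circ}=\Theta(G_f),\qquad H_{h^\circ}=\Theta(H_h),\qquad\forall f\in\mathcal F,\ h\in\Gamma(X).\tag{3}$$

*Moreover, for some $\lambda>0$ and $(y_0,y_0^*)\in W$, one of two cases occurs.*

(I) *There is an isomorphism $U:X\to Y$ with*

$$\Theta(x,x^*)=\big(y_0+Ux,\ y_0^*+\lambda(U^*)^{-1}x^*\big).$$

(II) *The space $X$ is reflexive, and there is an isomorphism $U:X^*\to Y$ with*

$$\Theta(x,x^*)=\big(y_0+Ux^*,\ y_0^*+\lambda(U^*)^{-1}x\big).$$

**Remark 3.4.** A function in $\Gamma(Y)$ is determined up to a constant by its subdifferential [17]. So in the two cases we have, respectively,

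$$h^\circ(y_0+Ux)=\lambda h(x)-\langle y_0^*,Ux\rangle+c_h,$$

$$h^\circ(y_0+Ux^*)=\lambda h^*(-x^*)-\langle y_0^*,Ux^*\rangle+c_h.$$

In case (II), if $f$ satisfies **(A)**, then $f^\circ$ has the same diagonal subdifferential as

$$(y_0+Ux^*,\,y_0+Uu^*)\mapsto\lambda\Phi_f(x^*,u^*)+\langle y_0^*,U(u^*-x^*)\rangle.$$

Thus we obtain $(\mathrm{DEP}_f)$, written in an affine coordinate, multiplied by $\lambda$, and with a linear term moved from one datum to the other. Only the diagonal subdifferential of $f^\circ$ can be determined, because by (1) the solution sets in Definition 3.1 depend on $f^\circ$ through nothing else. □

The proof starts by reducing a reformulation to a point map.

**Proposition 3.5.** *For every nontrivial reformulation there is an injective map $\Theta=(\eta,\zeta):Z\to Y\times Y^*$ such that, for regular $f\in\mathcal F$ and regular $h$,*

$$\Theta(x,A_fx)=(T_fx,\,A_{f^\circ}T_fx),\qquad \Theta(x,-\nabla h(x))=(T_hx,\,-\nabla h^\circ(T_hx)).\tag{4}$$

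*Moreover,*

$$q(z-z')\ne0\ \Longrightarrow\ \operatorname{sign}q(\Theta z-\Theta z')=\operatorname{sign}q(z-z').\tag{5}$$

**Proof.** Fix $z=(x,x^*)$. By Lemma 2.1 there are regular $f\in\mathcal F$ and $h$ with $z\in G_f\cap H_h$. For any such pair $S(f,h)=\{x\}$, so $\{T_fx\}=S(f^\circ,h^\circ)=\{T_hx\}$. By (1),

$$(T_fx,\,A_{f^\circ}T_fx)=(T_hx,\,-\nabla h^\circ(T_hx)).$$

The left side does not involve $h$, and the right side does not involve $f$. Their common value therefore depends only on $z$, and we call it $\Theta z$.

If $q(z-z')>0$, Lemma 2.1 puts $z$ and $z'$ on one regular graph $G_f$. Since $f^\circ$ is strict, either $\Theta z=\Theta z'$ or $q(\Theta z-\Theta z')>0$. The graphs $H_h$ give the corresponding statement for negative signs. It remains to prove injectivity.

Let $F$ be a fibre of $\Theta$. By the preceding paragraph,

$$z,z'\in F,\quad q(v-z)>0>q(v-z')\quad\Longrightarrow\quad v\in F.$$

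The condition on $v$ is open, so in fact $v\in\operatorname{int}F$.

Suppose that $F$ contains two points $z\neq z'$. By **P1** and **P2** there is a null vector $e$ with $[e,z-z']\ne0$. Choose $t\neq0$ with $q(z+te-z')<0$. By **P1**, some $v$ close to $z+te$ satisfies $q(v-z)>0>q(v-z')$. Hence $\operatorname{int}F\ne\emptyset$.

Now let $z_0\in\operatorname{int}F$ and let $v-z_0$ be a nonzero null vector. By **P1**, $q(v-\cdot)$ takes both signs on $F$, so $v\in\operatorname{int}F$. By **P2**, $F=Z$. Then (4) makes the reformulation trivial, a contradiction. □

## 4. Uniqueness of the dual equilibrium problem

In this section the reformulation is nontrivial and full. By (4), $\eta$ maps each regular graph $G_f$ or $H_h$ onto $Y$. We put $(y_0,y_0^*)=\Theta(0)$ and subtract this constant from $\Theta$, keeping the same letters. This affects neither (5) nor the surjectivity just noted.

**Lemma 4.1.** *There is a subspace $L\subseteq Z$ with $L^\perp=L$ and $\dim L\ge2$ whose cosets are the fibres of $\eta$.*

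**Proof.** Let $N$ be a fibre of $\eta$, let $z_0\in N$, and let $L$ be the span of $N-z_0$. By (5), $N$ is a null set, so $L\subseteq L^\perp$ by **P3**.

Take $e\in L^\perp$ and put $v=z_0+e$. Then $q(v-z)=q(e)$ for every $z\in N$. Choose regular $f$ and $h$ with $v\in G_f\cap H_h$. By fullness there are $z\in G_f\cap N$ and $z'\in H_h\cap N$. If $v\notin N$, strict monotonicity gives $q(v-z)>0>q(v-z')$, which is impossible. Therefore

$$z_0+L^\perp\subseteq N\subseteq z_0+L,$$

so $L=L^\perp$ and $N=z_0+L$. Since $\dim Z\ge4$, the equality $L=L^\perp$ forces $\dim L\ge2$.

Let $z_1+L'$ be another fibre. Suppose that $[e,e']=1$ for some $e\in L$ and $e'\in L'$. Then $q(z_0+se-z_1-te')$ equals $-st$ plus an affine function of $(s,t)$. For large $R$ it is positive at $\pm(R,-R)$ and negative at $\pm(R,R)$.

On the other hand, $\eta$ is constant on each fibre, so

$$q\big(\Theta(z_0+se)-\Theta(z_1+te')\big)=\alpha(s)-\beta(t)$$

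for some functions $\alpha,\beta$. The sum of its values at $\pm(R,-R)$ equals the sum of its values at $\pm(R,R)$. This contradicts (5). Hence $L'\subseteq L^\perp=L$, and by symmetry $L'=L$. □

**Lemma 4.2.** *The map $\eta$ is linear and continuous. There is an injective linear map $Q:L\to Y^*$ such that*

$$\langle Qb,\eta(z)\rangle=[z,b],\qquad\forall z\in Z,\ b\in L,\tag{6}$$

*and $\zeta(z+b)-\zeta(z)$ is always a positive multiple of $Qb$.*

**Proof.** For $b\in L$ define $s_b:Y\to\mathbb R$ by $s_b(\eta(z))=[z,b]$. This is well defined by Lemma 4.1, and it is linear in $b$. Fix $b\ne0$, so that $s_b$ is onto $\mathbb R$. Put $\ell(z)=\zeta(z+b)-\zeta(z)$.

Let $y=\eta(z)$ and $y'=\eta(z')$, with $\delta=s_b(y')-s_b(y)\neq0$. Adding a multiple of $b$ to $z'$, we can arrange that $q(z'-z)=\delta/2$. Then $q(z'-z-b)=-\delta/2$. Apply (5) to these two differences and subtract. This gives

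$$\operatorname{sign}\langle\ell(z),y'-y\rangle=\operatorname{sign}\big(s_b(y')-s_b(y)\big)\quad\text{whenever }s_b(y')\ne s_b(y).\tag{7}$$

In particular $\ell(z)\ne0$, and $s_b$ is constant on the hyperplane $\eta(z)+\ker\ell(z)$.

If $[z,b]\neq[z',b]$, the hyperplanes attached to $z$ and $z'$ are disjoint. Hence $\ell(z)$ and $\ell(z')$ are proportional, and by (7) the factor is positive. Two points with $[z,b]=[z',b]$ can both be compared with a third point. So all the functionals $\ell(z)$ are positive multiples of a single $\ell_b\in Y^*$, and

$$s_b=\gamma_b\circ\ell_b$$

with $\gamma_b:\mathbb R\to\mathbb R$ nondecreasing and onto.

Take $b'\in L$ independent of $b$. Then $(s_b,s_{b'})$ maps $Y$ onto $\mathbb R^2$. The functionals $\ell_b,\ell_{b'}$ are independent, since otherwise this image would lie on a monotone curve. Choose $y_1,y_2\in Y$ biorthogonal to them. Evaluating $s_b+s_{b'}=s_{b+b'}$ at $sy_1+ty_2$ gives

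$$\gamma_b(s)+\gamma_{b'}(t)=\gamma_{b+b'}(cs+c't),\qquad\forall s,t\in\mathbb R.$$

The constants $c,c'$ are nonzero, because the left side is nonconstant in each variable. It follows that

$$\gamma_b(s+r)-\gamma_b(s)=\gamma_{b'}(cr/c')-\gamma_{b'}(0),$$

which does not depend on $s$. A monotone function with this property is affine.

Since $s_b(0)=0$, the function $s_b$ is a positive multiple of $\ell_b$. We set $Qb=s_b$, which gives (6) and the last assertion. If $\eta(z)$ is annihilated by $Q(L)$, then $z\in L^\perp=L$, and so $\eta(z)=0$. Thus $Q(L)$ separates the points of $Y$. By (6), $\eta$ is linear and has closed graph, so it is continuous. □

**Proposition 4.3.** *The map $\Theta$ is linear, and there is $\lambda>0$ with*

$$[\Theta z,\Theta z']=\lambda[z,z'],\qquad\forall z,z'\in Z.\tag{8}$$

**Proof.** For distinct points $z_1,z_2$ of one coset of $L$, Lemma 4.2 gives

$$\zeta(z_1)-\zeta(z_2)=\lambda(z_1,z_2)\,Q(z_1-z_2),\qquad\lambda(z_1,z_2)>0.$$

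Since $Q$ is injective, the three sides of a nondegenerate triangle have the same factor. As $\dim L\ge2$, the factor is constant on each coset.

Let $z,z'$ lie in different cosets, with factors $\lambda,\lambda'$. Choose $b\in L$ with $[z-z',b]=1$. By (6),

$$q(z+sb-z'-tb)=q(z-z')+s-t,$$

$$q\big(\Theta(z+sb)-\Theta(z'+tb)\big)=q(\Theta z-\Theta z')+\lambda s-\lambda't.$$

By (5), the second affine function of $(s,t)$ is a positive multiple of the first. Hence $\lambda=\lambda'$ and $q(\Theta z-\Theta z')=\lambda q(z-z')$. For points of the same coset, both sides of this identity vanish. Polarization gives (8).

Finally, $\langle\zeta(z),\eta(z')\rangle=\lambda[z,z']-\langle\zeta(z'),\eta(z)\rangle$ is linear in $z$. Since $\eta$ is onto, $\zeta$ is linear. □

So far we have used only the strict monotonicity of $\nabla h^\circ$. Its cyclic monotonicity leaves just two possibilities.

**Proof of Theorem 3.3 under (a).** Let $P:X\to X^*$ be a finite sum of maps $d\otimes d:x\mapsto\langle d,x\rangle d$. For $\varepsilon>0$ the function $h(x)=\frac12\langle Px,x\rangle+\varepsilon j(x)$ is regular. By (4) and the cyclic monotonicity of $\nabla h^\circ$,

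$$\sum_i\langle\zeta(z_i),\eta(z_{i+1})-\eta(z_i)\rangle\ge0$$

for every finite cycle of points $z_i=(x_i,-Px_i-\varepsilon\nabla j(x_i))$. The normalization of $\Theta$ does not change this sum. The sum is a polynomial in $\varepsilon$, so the inequality persists at $\varepsilon=0$.

Thus the bilinear form $B(x,u)=\langle\zeta(x,-Px),\eta(u,-Pu)\rangle$ satisfies $\sum_iB(x_i,x_{i+1}-x_i)\ge0$ on all cycles. Taking finer and finer polygons on the closed curve $x\cos t+u\sin t$ gives $B(x,u)\ge B(u,x)$. So $B$ is symmetric. In other words, the alternating form

$$\omega(z,z')=\langle\zeta(z),\eta(z')\rangle-\langle\zeta(z'),\eta(z)\rangle$$

vanishes on the graph of $-P$.

Regard $X$ and $X^*$ as subspaces of $Z$. Replacing $P$ by $tP$, with $t\ge0$, and comparing powers of $t$, we get

$$\omega(x,u)=0,\qquad\omega(Px,u)=\omega(Pu,x),\qquad\omega(Px,Pu)=0.$$

With $P=d\otimes d$, the second identity shows that the restriction of $\omega(d,\cdot)$ to $X$ is a multiple of $d$. By linearity in $d$, the factor is a constant $c$. With $P=d\otimes d+d'\otimes d'$, the third identity gives $\omega(d,d')=0$. Hence

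$$\omega\big((x,x^*),(u,u^*)\big)=c\big(\langle x^*,u\rangle-\langle u^*,x\rangle\big).$$

Adding (8), we find

$$\langle\zeta(x,x^*),\eta(u,u^*)\rangle=\mu\langle x^*,u\rangle+\nu\langle u^*,x\rangle,\qquad\mu+\nu=\lambda.\tag{9}$$

If $(u,u^*)\in L=\ker\eta$, then (9) gives $\mu u=0$ and $\nu u^*=0$. Since $L\neq\{0\}$, one of $\mu,\nu$ is zero.

Suppose that $\nu=0$. Then $L\subseteq\{0\}\times X^*$, and equality holds because $L=L^\perp$. So $\eta(x,x^*)=Ux$ for an isomorphism $U:X\to Y$, and (9) gives $U^*\zeta(x,x^*)=\lambda x^*$. This is case (I).

Suppose that $\mu=0$. In the same way $\eta(x,x^*)=Ux^*$ for an isomorphism $U:X^*\to Y$, and $U^*\zeta(x,x^*)=\lambda x$. Since $\eta$ maps $H_j$ onto $Y$, the duality map $\nabla j$ is onto $X^*$. Every functional therefore attains its norm, and $X$ is reflexive by James' theorem [11]. This is case (II).

In both cases $\Theta$ is bijective. We now restore the constant $(y_0,y_0^*)$ and prove (3). Let $h\in\Gamma(X)$ and $z=(x,x^*)$, and choose a regular $f\in\mathcal F$ with $z\in G_f$. The map $T_f$ is injective by (4) and (5). By (1), **(R1)** and (4),

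$$z\in H_h\iff x\in S(f,h)\iff T_fx\in S(f^\circ,h^\circ)\iff\Theta z\in H_{h^\circ}.$$

For an arbitrary $f\in\mathcal F$, choose a regular $h$ with $z\in H_h$ and use **(R2)** in the same way. □

## 5. The finite-dimensional case

We now consider a nontrivial reformulation with $m=\dim Y\le n=\dim X<\infty$, and we show that it must be full. Let $\Theta$ be the map of Proposition 3.5. We use Euclidean norms, and we put $K_z=\{v\in Z:q(v-z)=0\}$.

The main difficulty is to prove that $\Theta$ is continuous. Call $v\in Z$ *good* if $\Theta(v+te)\to\Theta v$ as $t\to0$, for every $e$ with $q(e)<0$.

**Lemma 5.1.** *For every $z\in Z$, the good points of $K_z\setminus\{z\}$ are dense in $K_z$.*

**Proof.** In suitable linear coordinates, $q(a,b)=|a|^2-|b|^2$ on $\mathbb R^n\times\mathbb R^n$. Since $n\geq2$, each nonempty relatively open subset of $K_z$ contains uncountably many points $z+(a,b)$ with the same $b\ne0$. The form $q$ is positive on their nonzero differences. Their images under $\Theta$ are distinct, so one of these images is a limit of others.

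We have thus found, in the given open subset, a point $v\neq z$ such that $\Theta v$ is a limit of points $\Theta v'$ with $q(v'-v)>0$. We show that $v$ is good.

Let $e=(x,x^*)$ with $q(e)<0$. Some symmetric positive definite matrix maps $x$ to $-x^*$. Hence the line $v+\mathbb Re$ lies in $H_h$ for a regular quadratic function $h$. Put

$$g(y)=h^\circ(\eta(v)+y)-h^\circ(\eta(v))+\langle\zeta(v),y\rangle,\qquad\psi(y,y^*)=g(y)+g^*(-y^*).$$

The function $g$ is strictly convex and differentiable, with $g(0)=0$ and $\nabla g(0)=0$. So $\psi$ is convex, lower semicontinuous and nonnegative, and it vanishes exactly at the origin. Given $\delta>0$, there is therefore $c>0$ with $\psi(w)\ge c|w|$ for $|w|\ge\delta$.

By (4), the vector $w_t=\Theta(v+te)-\Theta v$ has the form $(y,-\nabla g(y))$. Hence $\psi(w_t)=-q(w_t)$. Choose $\varepsilon>0$ with $\varepsilon+\varepsilon^2/\delta<c$. Then choose $v'$ with $q(v'-v)>0$ such that $w'=\Theta v'-\Theta v$ has norm less than $\varepsilon$. For small $|t|$, (5) gives $q(w_t-w')>0$, and so

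$$\psi(w_t)=-q(w_t)\le\varepsilon|w_t|+\varepsilon^2.$$

This forces $|w_t|<\delta$. □

**Lemma 5.2.** *For every $z\in Z$ there are good points $v_0,\dots,v_{2n}\in K_z\setminus\{z\}$ such that, as $z'$ ranges over $Z$, the numbers $q(z'-v_0),\dots,q(z'-v_{2n})$ realize every pattern of strict signs.*

**Proof.** The last property involves finitely many strict inequalities, so it survives small perturbations of the $v_i$. By Lemma 5.1, it suffices to find points of $K_z$ with this property, good or not. We may then assume $z=0$.

Choose $e_+,e_-$ with $q(e_\pm)=\pm1$ and $[e_+,e_-]=0$. The space $Z'=\{e_+,e_-\}^\perp$ has signature $(n-1,n-1)$. Let $v_3,\dots,v_{2n}$ be a basis of $Z'$ made of null vectors. Choose null vectors $v_1\in e_++Z'$ and $v_2\in e_-+Z'$, and let $v_0=0$.

A vector $a'\in Z'$ can be chosen with any prescribed values of $[a',v_i]$ for $i\ge3$. For $a=a'+se_++te_-$ these values are unchanged. The numbers $[a,v_1]$, $[a,v_2]$ and $q(a)$ differ by constants from $2s$, $-2t$ and $s^2-t^2$, so their signs can be prescribed as well. Finally,

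$$q(\varepsilon a-v_i)=\varepsilon^2q(a)-\varepsilon[a,v_i],$$

and we take $z'=\varepsilon a$ with $\varepsilon>0$ small. □

**Proposition 5.3.** *We have $m=n$, and $\Theta$ is continuous.*

**Proof.** On the space $E=\mathbb R\times W\times\mathbb R$, of dimension $2m+2$, consider the nondegenerate bilinear form

$$\sigma\big((r,w,s),(r',w',s')\big)=rs'+r's-[w,w'].$$

Put $\Lambda(z)=(1,\Theta z,q(\Theta z))$. Then $\sigma(\Lambda(z),\Lambda(z'))=q(\Theta z-\Theta z')$.

Fix $z$ and take $v_0,\dots,v_{2n}$ from Lemma 5.2. The vectors $\Lambda(v_i)$ are linearly independent. Indeed, given coefficients $c_i$ not all zero, choose $z'$ so that $q(z'-v_i)$ has the sign of $c_i$ whenever $c_i\ne0$. By (5), $\sigma(\sum_ic_i\Lambda(v_i),\Lambda(z'))>0$. Hence the $\sigma$-annihilator $M$ of these vectors has dimension

$$\dim M=2(m-n)+1\le1.$$

This already shows that $m=n$ and $\dim M=1$.

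Let $z_k\to z$, and let $\xi$ be a cluster point of $\Lambda(z_k)/|\Lambda(z_k)|$. For each $i$ choose $e$ with $q(e)<0$ and $[e,v_i-z]>0$. For small $t\neq0$, the number $q(v_i+te-z)$ has the sign of $t$. For fixed such $t$, the same is true of $q(v_i+te-z_k)$ when $k$ is large. By (5),

$$t\,\sigma(\Lambda(v_i+te),\xi)\ge0.$$

Since $v_i$ is good, letting $t\to0$ from both sides gives $\sigma(\Lambda(v_i),\xi)=0$. Thus $\xi\in M$.

Applied to the constant sequence, this shows that $M=\mathbb R\Lambda(z)$. In general, $\xi$ is a unit vector of $M$ with nonnegative first coordinate, so $\xi=\Lambda(z)/|\Lambda(z)|$. The normalized vectors therefore converge to this point. Dividing by the first coordinate, we get $\Theta z_k\to\Theta z$. □

We need the local fundamental theorem of projective geometry (see [18]): for $n\ge2$, a continuous injective map from a connected open subset of $\mathbb R^n$ to $\mathbb R^n$ that preserves collinearity is the restriction of a projective transformation. If the map is defined on all of $\mathbb R^n$, it is therefore affine.

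**Proof of Theorem 3.3 under (b).** By Proposition 5.3 and invariance of domain, $\Theta(Z)$ is open in $W$. Continuity, (5) and **P1** give

$$q(z-z')=0\iff q(\Theta z-\Theta z')=0.\tag{10}$$

Let $z_1,z_2,z_3$ be distinct points of a null line, and put $e=\Theta z_2-\Theta z_1$ and $e'=\Theta z_3-\Theta z_1$. Let $w$ be a small null vector in $e^\perp$. Then $\Theta z_1+w=\Theta v$ for some $v$, and (10) gives $q(v-z_1)=q(v-z_2)=0$. The function $q(v-\cdot)$ is affine on a null line, so $q(v-z_3)=0$. By (10) again, $[w,e']=0$.

The space $e^\perp$ is the orthogonal sum of $\mathbb Re$ and a space of signature $(n-1,n-1)$, so it is spanned by null vectors. Hence $e'\in\mathbb Re$. Thus $\Theta$ maps null lines into lines.

Every null line lies in a null affine subspace $N$ of dimension $n$. By (10) and **P3**, $\Theta(N)$ lies in an affine subspace of dimension $n$. By the theorem just quoted, $\Theta$ is affine on $N$. So null lines are mapped *onto* lines.

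If $z\in Z$ and $w$ is a small nonzero null vector, then $\Theta z+w=\Theta v$ with $v-z$ null. Hence $\Theta z+\mathbb Rw\subseteq\Theta(Z)$. By **P2**, $\Theta(Z)=W$.

Now let $f\in\mathcal F$ be regular and $y\in Y$, and write $(y,A_{f^\circ}y)=\Theta v$. By (4) and the monotonicity of $A_{f^\circ}$, we have $q(\Theta v-\Theta z)\ge0$ for all $z\in G_f$. By (5), $q(v-z)\ge0$ for all $z\in G_f$. Lemma 2.2 gives $v\in G_f$, so $y\in T_f(X)$. The same argument with reversed signs applies to $T_h$. The reformulation is full, and case (a) applies. □

## 6. Existence of a dual problem

We call *duality* a nontrivial full reformulation that does not fall under case (I) of Theorem 3.3. The next result determines when one exists.

**Theorem 6.1.** *An admissible class $\mathcal F$ has a duality in some Banach space if and only if $X$ is reflexive and $S(f,h)$ is closed and convex for every $f\in\mathcal F$ and every continuous linear function $h$.*

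**Proof.** Note that $S(f,-x^*)=A_f^{-1}(x^*)$. Suppose that a duality exists. Then case (II) holds, so $X$ is reflexive. By (3), an affine homeomorphism of $X$ onto $Y^*$ maps $A_f^{-1}(x^*)$ onto $A_{f^\circ}(y_0+Ux^*)$, which is closed and convex.

Conversely, for $x^*$ in the range of $A_f$ put

$$f^\circ(x^*,u^*)=\sup\{\langle u^*-x^*,x\rangle:\ x\in A_f^{-1}(x^*)\}.$$

Since $A_f^{-1}(x^*)$ is closed and convex and $X$ is reflexive, $A_{f^\circ}=A_f^{-1}$. For regular $f$, the bifunction $f^\circ$ is strict because $A_f$ is bijective. Proposition 3.2 gives a full reformulation. It sends $h=0$ to the indicator function of the origin, so it does not fall under case (I). □

By Proposition 2.3, the bifunctions of [5] that vanish on the diagonal have monotone diagonal subdifferentials. For classes stable under regularization, no other choice of dual avoids this restriction.

**Corollary 6.2.** *Let $\mathcal F$ be an admissible class of bifunctions that are real-valued on $X\times X$, continuous in the second variable and upper semicontinuous in the first. Suppose that $f+f_k\in\mathcal F$ whenever $f\in\mathcal F$ and $k$ is regular. Then $\mathcal F$ has a duality if and only if $X$ is reflexive and $A_f$ is monotone for every $f\in\mathcal F$.*

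*In particular, the class of all continuous real-valued equilibrium bifunctions on $X\times X$ has no duality.*

**Proof.** If $A_f$ is monotone, it is maximal by Lemma 2.2, so the sets $A_f^{-1}(x^*)$ are closed and convex. Theorem 6.1 gives sufficiency, and also the necessity of reflexivity.

Suppose that $\mathcal F$ has a duality, and that $(x_0,x_0^*),(x_2,x_2^*)\in G_f$ satisfy $\langle x_2^*-x_0^*,x_2-x_0\rangle<0$. Choose $d\in X^*\setminus\{0\}$ with $\langle d,x_2-x_0\rangle=0$. For $t\in\mathbb R$ put

$$x_1=\tfrac12(x_0+x_2),\qquad x_1^*=\tfrac12(x_0^*+x_2^*)+td.$$

Lemma 2.1 gives a regular $k$ with $\nabla k(x_i)=-x_i^*$ for $i=0,1,2$. The set $S(f,k)=S(f+f_k,0)$ contains $x_0$ and $x_2$, and it is convex by Theorem 6.1. So it contains $x_1$, and (1) gives $x_1^*\in A_f(x_1)$. This holds for every $t$, which contradicts the boundedness of $A_f(x_1)$.

For the last assertion, consider $f(x,u)=-\langle d,x\rangle\langle d,u-x\rangle$ with any $d\ne0$. □

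The following examples show that three assumptions of Theorem 3.3 cannot be omitted.

**Example 6.3.** The theorem fails in dimension one. Let $X=Y=\mathbb R$ and $\mathcal F=\{f_k:k\text{ regular}\}$, and put $\Theta(x,p)=(p^3,x)$. This map preserves maximal monotone graphs and their negatives. On the real line every maximal monotone operator is a subdifferential. Hence (3) defines a full reformulation, with $T_{f_k}x=k'(x)^3$ and $T_hx=-h'(x)^3$. It sends $h(x)=x^2/2$ to $\frac34|y|^{4/3}$ plus a constant, which fits neither formula of Remark 3.4.

**Example 6.4.** Conditions (a) and (b) cannot both be dropped. Let $X$ be reflexive, let $\mathcal F$ be the class of regular bifunctions, and pose the primal and dual problems together on $Y=X\times X^*$:

$$f^\circ\big((x,x^*),(u,u^*)\big)=f(x,u)+\Phi_f(x^*,u^*),\qquad h^\circ(x,x^*)=h(x)+h^*(-x^*).$$

This is a nontrivial reformulation, with $T_fx=(x,A_fx)$ and $T_hx=(x,-\nabla h(x))$. These maps are not onto, so neither (I) nor (II) holds.

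**Example 6.5.** The monotonicity required of $A_{f^\circ}$ in **(R1)** is needed. Fix a regular function $k$, and put $Y=X$, $f^\circ(x,u)=f(x,u)-\langle\nabla k(x),u-x\rangle$ and $h^\circ=h+k$. By (1), all the other requirements of Definition 3.1 hold, with $T_f$ and $T_h$ equal to the identity. The function $h=0$ is sent to $k$, which fits neither formula of Remark 3.4.
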